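\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\N}{\boldsymbol{N}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\uMv}{\mathsf{u^TMv}}
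\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\load}{load}

\begin{document}

\title{Multilinear Queries for Detecting and Recovering\\ Submatrices and Subtensors Hidden in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many vector-matrix-vector queries, or their $d$-linear analogues, are needed to detect or recover a principal block of side $k$ and mean $\mu$ in a Gaussian tensor of side $n$ and fixed order $d\ge 2$. When $k$ and $\mu\le 1$ are fixed powers of $n$, we determine both query complexities up to polylogarithmic factors, except on finitely many boundary lines. Our lower bounds are unconditional, and they allow arbitrary adaptive linear measurements with exact real answers.

Each complexity drops by at least a polynomial factor exactly at the conjectured threshold for polynomial-time algorithms. Detection drops from at least $n$ queries to one, and recovery drops from $k^2$ queries to $k$. Below these thresholds, reading single entries is optimal for matrices. For tensors it need not be: an optimal algorithm sums out some of the modes, and the best number of modes changes with the parameters. The lower bounds combine a new inequality for superposed signals with the spread lemma from combinatorics.
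\end{abstract}

\section{Introduction}

A query that aggregates many entries of a matrix can be far more informative than a query that reads one. Rashtchian, Woodruff, and Zhu~\cite{RWZ} proposed the $\uMv$ model as a common language for such queries. Here an algorithm chooses vectors $\bu,\bv$ and receives the number $\bu^{\mathrm T}\M\bv$. They asked when this access is much more efficient than local access, which statistical problems it solves with very few queries, and what happens for multilinear queries to a tensor.

Finding a hidden dense block is a natural test of all three questions. Fix $d\ge2$. The input $\M$ has an entry $M_e$ for each $d$-element subset $e$ of $[n]$. Under the null distribution, the entries are independent standard Gaussians. Under the planted distribution, a set $S\subseteq[n]$ of size $k$ is drawn uniformly, and $\mu$ is added to every entry with $e\subseteq S$. \emph{Detection} means distinguishing the two distributions, with the two error probabilities summing to at most $1/3$. \emph{Recovery} means finding $S$ with probability at least $2/3$. These are the Gaussian versions of planted clique, planted dense subgraph, and their hypergraph analogues.

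A \emph{$d$-linear query} specifies $\bu_1,\dots,\bu_d\in\R^n$ and returns
\[
\M(\bu_1,\dots,\bu_d)=\sum_{i_1,\dots,i_d\text{ distinct}}M_{\{i_1,\dots,i_d\}}\,\bu_1(i_1)\cdots\bu_d(i_d).
\]
For $d=2$, this is a $\uMv$ query. A \emph{linear query} returns an arbitrary real linear combination of the entries. Queries may be randomized and adaptive. The answers are exact, the parameters $n,k,\mu$ are known, and computation is free.

A strong signal is visible in the sum of all entries. A weak signal can be sought by exhaustive search in a small sample. An adaptive algorithm has many options in between. For example, it can use noisy degree information to reweight the vertices and then repeat. We determine how much any such strategy can achieve.

\subsection{Related work and other queries}

\begin{itemize}
\item {\bf Entry Queries.} R\'acz and Schiffer~\cite{RS} showed that a planted $k$-clique in a random graph takes $\wt\Theta(n^2/k^2)$ edge probes to detect. Their algorithm searches a random induced subgraph. Huleihel, Mazumdar, and Pal~\cite{HMP} studied planted dense subgraphs in this model, and Mardia, Verchand, and Wein~\cite{MVW} studied low-degree tests on non-adaptive probes.

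\item {\bf Linear and $\uMv$ Queries.} The closest work is by Rashtchian, Woodruff, Ye, and Zhu~\cite{RWYZ}. For planted clique with $k=o(\sqrt n)$, they proved that $\wt\Omega(n^2/k^4)$ linear queries with polynomially bounded integer coefficients are needed, and they asked where the truth lies between this and $\wt O(n^2/k^2)$. They also showed that $n^2/k^4$ is tight when the clique comes from a known edge-disjoint family, which is the case their reduction uses. Garg, Hastings, Pabbaraju, and Sharan~\cite{GHPS} obtained memory bounds of the same order for planted bicliques in streams. The case $d=2$, $\mu=1$ of our theorem answers the Gaussian analogue of the question in~\cite{RWYZ}. We do not prove lower bounds for linear queries to Boolean inputs.

\item {\bf Adaptive Sensing.} Lower bounds for adaptive measurements of sparse vectors~\cite{ACD} and of blocks~\cite{BKRS} are known when every measurement has fresh noise. In our setting the noise is part of the input, so repeating a good query is useless. Fixed noise has been studied for dense spikes, with matrix-vector queries~\cite{SER}, linear queries~\cite{KW}, and tensor contractions~\cite{TPCA}.

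\item {\bf Statistical and Computational Thresholds.} With access to the whole input, the statistical limits of our problems are known~\cite{BI,CX,LZ}. For $\mu\le1$, and ignoring logarithms, polynomial-time detection is conjectured to require $\mu\ge n^{d/2}/k^d$. Polynomial-time recovery is conjectured to require $\mu\ge n^{(d-1)/2}/k^{d-1}$. The evidence comes from average-case reductions~\cite{MW,LZ} and low-degree polynomials~\cite{SW,LZ}.
\end{itemize}

\subsection{Our Results}

The answer depends on the following quantities:
\begin{equation}\label{eq:param}
p=\frac kn,\qquad r=\frac{1}{\mu^2(kp)^{d-1}},\qquad \ell_j=k\,r^{1/(j-1)},\qquad
T^*=\min\{\ell_j^{\,j}:\ 2\le j\le d,\ \ell_j\le n\}.
\end{equation}
Up to a constant, $1/r$ is the squared signal-to-noise ratio in the weighted degree of one hidden vertex. After $d-j$ modes are summed out, $\ell_j$ is roughly the side length at which exhaustive search begins to work. The conjectured computational thresholds are $r=kp$ for detection and $r=1$ for recovery.

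\begin{theorem}\label{thm:main}
Fix $d\ge2$, $\kappa\in(0,1)$, and $\beta\ge0$. Consider the Gaussian model with $k=\lfloor n^\kappa\rfloor$ and $\mu=n^{-\beta}$. Exclude the finitely many lines in the $(\kappa,\beta)$ plane on which $r$, $r/(kp)$, or some $\ell_j/n$ is $\Theta(1)$. For large $n$, the following hold both for $d$-linear queries and for general linear queries.
\begin{itemize}
\item Detection takes one query if $r<kp$, and $\wt\Theta(T^*)$ queries if $r>kp$.
\item Recovery takes $\wt\Theta(k)$ queries if $r<1$, and $\wt\Theta(T^*)$ queries if $r>1$.
\end{itemize}
If the minimum in~\eqref{eq:param} is over the empty set, then $\wt\Theta(T^*)$ means that no number of queries suffices.
\end{theorem}

Theorems~\ref{thm:lower}, \ref{thm:scan}, and~\ref{thm:easy} give versions that need only a polylogarithmic distance from the boundaries. Table~\ref{tab:results} lists some special cases.

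\begin{table}[t]
\centering
\caption{Special cases of Theorem~\ref{thm:main}, for Gaussian noise and $\mu\le1$. The symbol $\ll$ denotes a polynomial gap.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
\multicolumn{3}{l}{\bf Matrices}\\
Detection & $k^{-1/2}\ll\mu\ll n/k^2$ & $\wt\Theta(n^2/(\mu^4k^2))$\\
 & $\mu\gg n/k^2$ & $1$\\
Recovery & $k^{-1/2}\ll\mu\ll \sqrt n/k$ & $\wt\Theta(n^2/(\mu^4k^2))$\\
 & $\mu\gg\sqrt n/k$ & $\wt\Theta(k)$\\
\midrule
\multicolumn{3}{l}{\bf Order three, $\mu=1$}\\
Both problems & $k\ll n^{1/3}$ & $\wt\Theta(n^3/k^3)$\\
 & $n^{1/3}\ll k\ll n^{1/2}$ & $\wt\Theta(n^4/k^6)$\\
\midrule
\multicolumn{3}{l}{\bf Order four, $\mu=1$}\\
Both problems & $k\ll n^{1/4}$ & $\wt\Theta(n^4/k^4)$\\
 & $n^{1/4}\ll k\ll n^{2/5}$ & $\wt\Theta(n^{9/2}/k^6)$\\
 & $n^{2/5}\ll k\ll n^{1/2}$ & $\wt\Theta(n^6/k^{10})$\\
\bottomrule
\end{tabular}
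\end{table}

\medskip\noindent{\bf Jumps at the Computational Thresholds.}
When $r\ge1$ and $\mu\le1$, we have $T^*\ge n$. Hence the cost of detection falls from at least $n$ to one at $r=kp$. The cost of recovery falls from $k^2$ to $k$ at $r=1$. Both conjectured thresholds therefore appear in a model that places no limit on computation. So does the conjectured gap between the two problems: for $1\ll r\ll kp$, one query detects the block, but recovery needs more than $k^2$ queries. These are statements about queries, and they do not prove the conjectures about running time.

\medskip\noindent{\bf Matrices versus Tensors.}
For matrices below the thresholds, $\wt O(T^*)$ entries suffice to detect the block, so linear queries save only polylogarithmic factors. For every $d\ge3$, with $\mu=1$ and $n^{1/d}\ll k\ll\sqrt n$, multilinear queries save a polynomial factor over entry queries. This speedup also holds for Boolean hypergraphs (Section~\ref{sec:together}). There can be further jumps inside the computationally hard region. For $d=4$ and $\mu=1$, the exponent falls from $2.1$ to $2$ at $k=n^{2/5}$.

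\medskip\noindent{\bf General Techniques.}
The main contribution is the lower bound. An algorithm can collect polynomially many bits of information about $S$ and still fail to detect it, so we cannot show that this information is small. We instead show that the posterior distribution of $S$ stays spread out.

The key observation is that a linear query algorithm can also be run on an input containing the sum of several independent signals. The resulting likelihood ratio has mean one. By Jensen's inequality, it controls a high power of the original likelihood ratio, with a loss that depends only on the posterior \emph{mean} of the signal.

We apply this after conditioning on a set of vertices whose posterior probability is unusually large, a device familiar from lifting theorems and sunflower bounds~\cite{GLMWZ,ALWZ}. The loss is small unless the queries are concentrated on that set. The spread lemma~\cite{ALWZ,FKNP} reduces this possibility to a question about independently sampled vertices, which we answer with a tensor version of the random submatrix bounds in~\cite{RV,Tropp}.

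\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes notation and states two known tools. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the algorithms and deduces Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists further questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d$ is fixed, $n$ is large, and $d\le k\le n/2$. Logarithms are natural unless marked. Bold letters denote vectors, matrices, and tensors, and $\one_A$ is the indicator vector of $A$. We use the Euclidean norm and inner product for vectors and tensors. For a positive semidefinite matrix $\N$, the matrix $\min(\N,\I)$ is obtained by replacing each eigenvalue above one with one.

We set $\Lambda=(\log n)^C$, where $C=C(d)$ is a sufficiently large constant. The notation $\lesssim$ hides a factor $(\log n)^{O_d(1)}$ that does not depend on $C$.

Let $\pi$ be the uniform distribution on $k$-subsets of $[n]$. If $A$ and $B$ are disjoint and $|A|\le k$, then
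\begin{equation}\label{eq:prior}
\pi(B\subseteq S\mid A\subseteq S)\le p^{|B|}.
\end{equation}
Let $\X_S$ be the signal, whose entry at $e$ is $\mu$ if $e\subseteq S$ and is zero otherwise.

Since the inputs are random, it suffices to prove lower bounds for deterministic algorithms. By Gram--Schmidt, we may assume that the queries $\Q_1,\dots,\Q_T$ are orthonormal, and so $T\le\binom nd$. Write $\y=(y_1,\dots,y_T)$ for the answers. Each $\Q_t$ is a function of $y_1,\dots,y_{t-1}$. Under the null law $P_0$, with expectation $\E_0$, the vector $\y$ is a standard Gaussian. Under the planted law $P_1$, given $S$ and the earlier answers, $y_t$ has distribution $N(\langle\Q_t,\X_S\rangle,1)$.

A \emph{$\theta$-random set} contains each element of $[n]$ independently with probability $\theta$. A distribution $\nu$ on subsets $S\subseteq[n]$ is \emph{$\gamma$-spread} if $\nu(B\subseteq S)\le\gamma^{|B|}$ for every $B$.

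\begin{lemma}[Spread lemma~\cite{FKNP}, building on~\cite{ALWZ}]\label{lem:spread}
There is an absolute constant $C_0$ with the following property. If $\nu$ is $\gamma$-spread and $\theta=\min\{1,C_0\gamma\log n\}$, then a $\theta$-random set contains a member of the support of $\nu$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound~\cite{Tropp}]\label{lem:chernoff}
Let $\N_i$ be independent random $m\times m$ matrices with $0\preceq\N_i\preceq\I$ and $\sum_i\E\N_i\preceq\I$. For $L\ge e$, we have $\sum_i\N_i\preceq L\I$ except with probability at most $m(e/L)^L$.
\end{lemma}

\section{Lower Bounds for Adaptive Linear Queries}\label{sec:lower}

\subsection{Superposing Signals}

Suppose that each $k$-set $S$ is assigned a bounded vector $\h(S)\in\R^T$, whose entry $h_t(S)$ may depend on $y_1,\dots,y_{t-1}$. Then
\[
\psi_S=\exp\big(\langle\h(S),\y\rangle-\|\h(S)\|^2/2\big)
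\]
is the density, relative to $P_0$, of the process in which $y_t$ has conditional law $N(h_t(S),1)$. For $|A|\le k$, define
\[
R_A=\E_{S\sim\pi}[\psi_S\mid A\subseteq S],\qquad
\rho_A(S)=\frac{\pi(S\mid A\subseteq S)\,\psi_S}{R_A},\qquad
\bar\h_A=\E_{S\sim\rho_A}\h(S).
\]
These are all functions of $\y$. The distribution $\rho_A$ is the posterior of $S$ given that it contains $A$.

\begin{lemma}\label{lem:super}
For every fixed $A$ with $|A|\le k$ and every integer $\lambda\ge1$,
\[
\E_0\Big[R_A^\lambda\,\exp\Big(-\tbinom\lambda2\|\bar\h_A\|^2\Big)\Big]\le1.
\]
\end{lemma}

\begin{proof}
Draw $S_1,\dots,S_\lambda$ independently from $\pi(\cdot\mid A\subseteq S)$, and let $\h=\sum_i\h(S_i)$. The entry $h_t$ depends on $\y$ only through the earlier answers. Therefore
\[
\exp\big(\langle\h,\y\rangle-\|\h\|^2/2\big)=\prod_{i}\psi_{S_i}\cdot\exp\Big(-\sum_{i<i'}\langle\h(S_i),\h(S_{i'})\rangle\Big)
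\]
has mean one under $P_0$. Now fix $\y$ and average over the sets. The result is
\[
R_A^\lambda\cdot\E_{S_1,\dots,S_\lambda\sim\rho_A}\exp\Big(-\sum_{i<i'}\langle\h(S_i),\h(S_{i'})\rangle\Big).
\]
The sets are independent, so each inner product has mean $\|\bar\h_A\|^2$. Jensen's inequality completes the proof.
\end{proof}

To use the lemma, we need to know how large the posterior mean can look to the queries when the vertices outside $A$ are spread. Call a sequence $\X^{(1)},\dots,\X^{(T)}$ \emph{admissible for $A$} if its entries have the form $X^{(t)}_e=\mu\,w_t(e\setminus A)$, where
\[
(2p)^{|B|}\ge w_1(B)\ge w_2(B)\ge\dots\ge w_T(B)\ge0\qquad\text{for all }B\subseteq[n]\setminus A,\ |B|\le d.
\]
Define
\[
\load_t(A)=\max\sum_{s\le t}\langle\Q_s,\X^{(s)}\rangle^2,
\]
where the maximum is over admissible sequences. This quantity is nondecreasing in $t$, and it is determined by $y_1,\dots,y_{t-1}$.

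Set $\lambda=\lceil2\log_2n\rceil$, and let $a\ge1$ be a parameter. We say that $S$ is \emph{alive at time $t$} if
\begin{equation}\label{eq:alive}
\load_t(A)\le(|A|+a)/\lambda^2\qquad\text{for every }A\subseteq S.
\end{equation}
From now on, let $h_t(S)=\langle\Q_t,\X_S\rangle$ if $S$ is alive at time $t$, and let $h_t(S)=0$ otherwise. Let $\wt P$ be the resulting joint law of $S\sim\pi$ and $\y$. It is the planted model with the signal switched off once~\eqref{eq:alive} fails. Finally, put
\[
Z=\max_{|A|\le k}2^{-|A|}R_A.
\]
By~\eqref{eq:prior}, every set $B$ satisfies
\begin{equation}\label{eq:mass}
\E_{S\sim\pi}\big[\psi_S\,\one\{B\subseteq S\}\big]\le(2p)^{|B|}Z.
\end{equation}

\begin{lemma}\label{lem:Z}
$\E_0[Z^\lambda]\le2e^{a/2}$.
\end{lemma}

\begin{proof}
Fix $\y$, and let $A$ attain the maximum in $Z$. If $B$ is disjoint from $A$ and $|A\cup B|\le k$, then maximality gives
\[
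\rho_A(B\subseteq S)=\pi(B\subseteq S\mid A\subseteq S)\,\frac{R_{A\cup B}}{R_A}\le(2p)^{|B|}.
\]
For larger $B$, the probability is zero. Hence the numbers
\[
w_t(B)=\rho_A(B\subseteq S\text{ and }S\text{ is alive at time }t)
\]
define a sequence that is admissible for $A$. Entry $t$ of $\bar\h_A$ equals $\langle\Q_t,\X^{(t)}\rangle$.

Let $t^*$ be the last time at which some $S\supseteq A$ is alive, with $t^*=0$ if there is none. The entries of $\bar\h_A$ after $t^*$ vanish. So~\eqref{eq:alive} gives $\|\bar\h_A\|^2\le\load_{t^*}(A)\le(|A|+a)/\lambda^2$. Since $2^\lambda\ge n^2$,
\[
Z^\lambda\le n^{-2|A|}\,e^{(|A|+a)/2}\,R_A^\lambda\exp\Big(-\tbinom\lambda2\|\bar\h_A\|^2\Big).
\]
The maximizer depends on $\y$, so we bound the right side by its sum over all $A$ with $|A|\le k$. Lemma~\ref{lem:super} then gives $\E_0[Z^\lambda]\le e^{a/2}(1+\sqrt e/n^2)^n\le2e^{a/2}$.
\end{proof}

\subsection{Loads Inside a Random Set}

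We have not yet used any bound on the number of queries. It enters when we show that the signal is rarely switched off. In this subsection, the queries are fixed.

The first lemma removes the modes that lie outside $A$. Its proof uses the classical Rademacher--Menshov decomposition into dyadic intervals.

\begin{lemma}\label{lem:monotone}
Let $\Q_1,\dots,\Q_T\in\R^{m\times m'}$ be orthonormal in the Frobenius inner product. There is a matrix $0\preceq\bS\preceq\I$ with $\tr\bS\le T$ such that
\[
\sum_{t}(\z^{\mathrm T}\Q_t\bv_t)^2\le2(2+\log_2T)^2\,\|\bv_1\|^2\,\z^{\mathrm T}\bS\z
\]
for every $\z\in\R^m$ and every sequence with $\bv_1\ge\dots\ge\bv_T\ge0$ entrywise.
\end{lemma}

\begin{proof}
Let $\N=\sum_t\Q_t\Q_t^{\mathrm T}$, which has trace $T$, and let $\bS=\min(\N,\I)$. By Cauchy--Schwarz, the left side is at most $\|\bv_1\|^2\z^{\mathrm T}\N\z$.

For a second bound, pad the sequence $\bv_t$ with zeros, and let $T'$ be the least power of two that is at least $T$. For a dyadic interval $J=[s,s']\subseteq[T']$, put $\boldsymbol\delta_J=\bv_s-\bv_{s'+1}$. There are $b\le2+\log_2T$ interval lengths, and each $\bv_t$ is a sum of at most $b$ of the vectors $\boldsymbol\delta_J$. Cauchy--Schwarz and Bessel's inequality give
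\[
\sum_t(\z^{\mathrm T}\Q_t\bv_t)^2\le b\sum_J\sum_t(\z^{\mathrm T}\Q_t\boldsymbol\delta_J)^2\le b\,\|\z\|^2\sum_J\|\boldsymbol\delta_J\|^2\le b^2\|\z\|^2\|\bv_1\|^2.
\]
The last step holds because the vectors $\boldsymbol\delta_J$ for any one interval length are nonnegative and sum to $\bv_1$.

Split $\z$ into its components in the eigenspaces of $\N$ with eigenvalues below one and at least one. Apply the first bound to the former and the second bound to the latter.
\end{proof}

The next lemma handles the remaining modes, one at a time. Set $L=5d\log n$.

\begin{lemma}\label{lem:restrict}
Let $0\le j\le d$ and $0<\theta\le1$. Let $0\preceq\bS\preceq\I$ act on $(\R^n)^{\otimes j}$, and let $W_1,\dots,W_j$ be independent $\theta$-random sets. There are random variables $\xi_0,\dots,\xi_j\ge0$, with $\E\xi_i\le2^j\theta^i\tr\bS$, for which the following holds with probability at least $1-(n+2)^jn^{-4d}$. For every $q\ge1$ and all $A_u\subseteq W_u$ with $|A_u|\le q$, the tensor $\x=\one_{A_1}\otimes\dots\otimes\one_{A_j}$ satisfies
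\[
\x^{\mathrm T}\bS\x\le(4L)^j\sum_{i=0}^j(\theta q)^{j-i}\min\{q^i,\xi_i\}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, the operator is a number in $[0,1]$, and we take $\xi_0=\tr\bS$.

For $j\ge1$, split $\bS$ into blocks according to the first mode. Let $\bS_v$, for $v\in[n]$, be the diagonal blocks. Define
\[
\D_v=\bS_v+\theta\I,\qquad \G_v=\bS^{1/2}(\one_{\{v\}}\otimes\I)\,\D_v^{-1/2}.
\]
Then $\G_v^{\mathrm T}\G_v\preceq\I$ and $\sum_v\G_v\G_v^{\mathrm T}\preceq\bS/\theta\preceq\I/\theta$. By Lemma~\ref{lem:chernoff}, we have $\sum_{v\in W_1}\G_v\G_v^{\mathrm T}\preceq L\I$, except with probability $n^de^{-L}=n^{-4d}$.

Consider $\x=\one_{A_1}\otimes\z$, where $\z$ is any tensor of order $j-1$. Since $\bS^{1/2}\x=\sum_{v\in A_1}\G_v\D_v^{1/2}\z$, the above event implies
\begin{equation}\label{eq:first}
\x^{\mathrm T}\bS\x\le L\Big(\sum_{v\in A_1}\z^{\mathrm T}\bS_v\z+\theta q\|\z\|^2\Big).
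\end{equation}
Let $\N=\theta^{-1}\sum_{v\in W_1}\bS_v$. Cauchy--Schwarz gives the alternative bound
\begin{equation}\label{eq:second}
\x^{\mathrm T}\bS\x\le q\sum_{v\in A_1}\z^{\mathrm T}\bS_v\z\le\theta q\,\z^{\mathrm T}\N\z.
\end{equation}
Let $\bP$ project onto the eigenspaces of $\N$ with eigenvalues at least one. Applying~\eqref{eq:first} to $\bP\z$ and~\eqref{eq:second} to $\z-\bP\z$, we obtain
\begin{equation}\label{eq:step}
\x^{\mathrm T}\bS\x\le2L\Big(\sum_{v\in A_1}\z^{\mathrm T}\bP\bS_v\bP\z+\theta q\,\z^{\mathrm T}\min(\N,\I)\z\Big).
\end{equation}

Condition on $W_1$, and take $\z=\one_{A_2}\otimes\dots\otimes\one_{A_j}$. Apply the inductive hypothesis to $\bP\bS_v\bP$ for each $v\in W_1$, and to $\min(\N,\I)$. These operators lie between $0$ and $\I$, and they depend only on $W_1$. Call the resulting variables $\xi^v_i$ and $\xi^*_i$. Set
\[
\xi_i=\xi_i^*+\sum_{v\in W_1}\xi^v_{i-1},
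\]
where variables with indices out of range are zero. Because $\E\tr\N=\tr\bS$ and $\E\sum_{v\in W_1}\tr\bS_v=\theta\tr\bS$, we get $\E\xi_i\le2^j\theta^i\tr\bS$.

Both $\min\{q^i,\xi_i^*\}$ and $\sum_{v\in A_1}\min\{q^{i-1},\xi^v_{i-1}\}$ are at most $\min\{q^i,\xi_i\}$. Substituting into~\eqref{eq:step} proves the inequality. The failure probability is at most $(1+(n+1)(n+2)^{j-1})n^{-4d}\le(n+2)^jn^{-4d}$.
\end{proof}

Combining the two lemmas produces the side lengths $\ell_j$.

\begin{proposition}\label{prop:load}
Fix orthonormal queries $\Q_1,\dots,\Q_T$ and a set $A_0$ with $|A_0|\le kp$. Let $W$ be $\theta$-random, where $\theta=\min\{1,2C_0p\log^2n\}$. With probability at least $2/3$, every $A\subseteq W\cup A_0$ with $|A|\le k$ satisfies
\[
\load_T(A)\lesssim\frac{kp}{r}+|A|\bigg(\frac1r+\sum_{i=2}^d\Big(\frac{\min\{n,T^{1/i}\}}{\ell_i}\Big)^{i-1}\bigg).
\]
\end{proposition}

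\begin{proof}
Turn each query into a symmetric tensor $\wt\Q_t\in(\R^n)^{\otimes d}$ as follows. On a tuple of distinct indices, its entry is the corresponding entry of $\Q_t$ divided by $\sqrt{d!}$. On other tuples it is zero. These tensors are orthonormal. For $0\le j\le d$, flatten them into $n^j\times n^{d-j}$ matrices, and let $\bS^{(j)}$ be the operator given by Lemma~\ref{lem:monotone}.

Take $A$ as in the statement, along with an admissible sequence. Put $A'=A\setminus A_0\subseteq W$. Let $\z_j$ be the indicator tensor of the $j$-tuples of distinct elements of $A'$. Let $\bv_{j,t}$ be the tensor of order $d-j$ whose entry is $w_t(B\setminus A)$ on each ordering of a $(d-j)$-set $B$ disjoint from $A'$, and is zero elsewhere. Grouping the entries $e$ by $j=|e\cap A'|$ gives
\[
\langle\Q_t,\X^{(t)}\rangle=\mu\sum_{j=0}^d\frac{\sqrt{d!}}{j!\,(d-j)!}\,\langle\wt\Q_t,\z_j\otimes\bv_{j,t}\rangle.
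\]
The tensors $\bv_{j,t}$ are nonnegative and nonincreasing in $t$. Moreover,
\[
\|\bv_{j,1}\|^2\le(|A_0|+4p^2n)^{d-j}\le(5kp)^{d-j}.
\]
Lemma~\ref{lem:monotone} therefore implies
\begin{equation}\label{eq:reduce}
\load_T(A)\lesssim\mu^2\sum_{j=0}^d(kp)^{d-j}\,\z_j^{\mathrm T}\bS^{(j)}\z_j.
\end{equation}
The term with $j=0$ is at most $\mu^2(kp)^d$. For $j\ge1$, define
\[
F_j(q)=(kp)^j+q\sum_{i=1}^j(kp)^{j-i}\min\{k,pT^{1/i}\}^{i-1}.
\]
We claim that
\begin{equation}\label{eq:ratio}
\E_W\ \max_{A'\subseteq W,\ |A'|\le k}\ \frac{\z_j^{\mathrm T}\bS^{(j)}\z_j}{F_j(|A'|)}\lesssim1.
\end{equation}

For a coloring $\chi:[n]\to[j]$, let $\x_\chi=\bigotimes_{u=1}^j\one_{A'\cap\chi^{-1}(u)}$. Averaging over uniform colorings gives $\z_j=j^j\E_\chi\x_\chi$. By convexity, it suffices to prove~\eqref{eq:ratio} with $\x_\chi$ in place of $\z_j$, for each fixed $\chi$. The sets $W\cap\chi^{-1}(u)$ are independent. Using extra randomness, we extend them to independent $\theta$-random subsets of $[n]$ and apply Lemma~\ref{lem:restrict}.

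For $1\le q\le k$, we have $\theta q\lesssim kp$. For $i\ge1$, we also have
\[
\min\{q^i,\xi_i\}\le\Big(1+\frac{\xi_i}{p^iT}\Big)\min\{q,pT^{1/i}\}^i
\le\Big(1+\frac{\xi_i}{p^iT}\Big)\,q\min\{k,pT^{1/i}\}^{i-1}.
\]
On the event in Lemma~\ref{lem:restrict}, the maximum ratio is thus $\lesssim1+\sum_{i\ge1}\xi_i/(p^iT)$. The expectation of this bound is $\lesssim1$, since $\theta\lesssim p$. The event fails with probability at most $n^{-d}$, and the ratio never exceeds $k^j/(kp)^j\le n^d$. This proves~\eqref{eq:ratio}.

By Markov's inequality, with probability at least $2/3$ the maximum in~\eqref{eq:ratio} is $\lesssim1$ for all $j$ simultaneously. Substituting into~\eqref{eq:reduce} gives
\[
\load_T(A)\lesssim\mu^2(kp)^d+|A|\sum_{i=1}^d\mu^2(kp)^{d-i}\min\{k,pT^{1/i}\}^{i-1}.
\]
By~\eqref{eq:param}, this is the stated bound.
\end{proof}

\subsection{Detection and Recovery}

Lemma~\ref{lem:Z} says that the posterior under $\wt P$ is nearly spread. Proposition~\ref{prop:load} says that a random set has no overloaded subset. The spread lemma connects the two statements.

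\begin{theorem}\label{thm:lower}
Suppose that $r\ge\Lambda$ and that $\min\{n,T^{1/j}\}\le\ell_j/\Lambda$ for every $2\le j\le d$. Consider any algorithm making $T$ adaptive linear queries in the Gaussian model.
\begin{enumerate}
\item[(i)] If it outputs a $k$-set $\widehat S$ on the planted input, then $|\widehat S\cap S|<12kp+\log n$ with probability $1-o(1)$.
\item[(ii)] If also $r\ge\Lambda kp$, then its null and planted transcripts have total variation distance $o(1)$.
\end{enumerate}
\end{theorem}

For comparison, a random guess has expected overlap $kp$.

\begin{proof}
Take $a=\max\{1,kp\}$ for part (i) and $a=1$ for part (ii). In both cases $kp/r\le a/\Lambda$. Lemma~\ref{lem:Z} gives
\begin{equation}\label{eq:EZ}
\E_0Z\le(2e^{a/2})^{1/\lambda}\le2e^{kp}.
\end{equation}
Call $S$ \emph{dead} if it is not alive at time $T$. Let $D=\E_{S\sim\pi}[\psi_S\one\{S\text{ is dead}\}]$, and set $K=\log n$. We claim that, for every $\y$,
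\begin{equation}\label{eq:dead}
D\le Ze^{-kp}/\sqrt K.
\end{equation}

Suppose this fails for some $\y$. Fix that $\y$, which also fixes the queries. Define a distribution on dead sets by $\nu(S)=\pi(S)\psi_S/D$. Choose $A_0$ to maximize
\[
\nu(A_0\subseteq S)\big/(2Kp)^{|A_0|}.
\]
The empty set shows that the maximum is at least one. Together with~\eqref{eq:mass}, this yields $K^{|A_0|}\le Z/D<\sqrt K\,e^{kp}$. If $A_0$ is nonempty, it follows that $K^{|A_0|/2}<e^{kp}$. Hence $|A_0|\le kp$ in all cases.

By maximality, the law of $S\setminus A_0$ under $\nu(\cdot\mid A_0\subseteq S)$ is $2Kp$-spread. Let $W$ be the random set in Proposition~\ref{prop:load}. Lemma~\ref{lem:spread} shows that $W\cup A_0$ contains a dead set with probability at least $1/2$.

On the other hand, our hypotheses and Proposition~\ref{prop:load} show that, with probability at least $2/3$, every $A\subseteq W\cup A_0$ with $|A|\le k$ has
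\[
\load_T(A)\lesssim(|A|+a)/\Lambda.
\]
For $C$ large enough, this implies $\load_T(A)\le(|A|+a)/\lambda^2$, so $W\cup A_0$ contains no dead set. The contradiction proves~\eqref{eq:dead}.

By~\eqref{eq:EZ} and~\eqref{eq:dead}, we have $\wt P(S\text{ is dead})=\E_0D\le2/\sqrt K$. The laws $\wt P$ and $P_1$ have the same density at each pair $(S,\y)$ for which $S$ is not dead. Their total variation distance is therefore $o(1)$. It remains to prove both conclusions under $\wt P$.

For (i), let $m=\lceil12kp+\log n\rceil$. Sum~\eqref{eq:mass} over the $m$-subsets of $\widehat S$, and take the expectation over $\y$. This gives
\[
\wt P(|\widehat S\cap S|\ge m)\le\binom km(2p)^m\,\E_0Z\le(e/6)^m\cdot2e^{kp}=o(1).
\]

For (ii), the density of $\y$ under $\wt P$, relative to $P_0$, is $R_\emptyset\le Z$. It has mean one. Lemma~\ref{lem:Z} with $a=1$ gives $\E_0[R_\emptyset^\lambda]\le4$. Hence
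\[
\E_0(R_\emptyset-1)^2\le4^{2/\lambda}-1=o(1).\qedhere
\]
\end{proof}

\section{Algorithms with Multilinear Queries}\label{sec:upper}

For disjoint vertex sets, write $\M(U_1,\dots,U_d)$ for the query on their indicator vectors. On a planted input, its answer is $\mu\prod_u|U_u\cap S|$ plus a sum of $\prod_u|U_u|$ noise variables.

The algorithms only require that, given $S$, the noise variables are independent, centered, and subgaussian with variance proxy one. We also use the hypergeometric Chernoff bound: a fixed set $U$ has $|U\cap S|\ge p|U|/2$, except with probability $e^{-p|U|/8}$.

\subsection{Below the Thresholds}

We sum out $d-j$ modes, subsample the other $j$, and search the resulting array. Summing out modes appears in~\cite{LZ}, and the sampling and search steps follow~\cite{RS,BI}.

We will use the identity
\begin{equation}\label{eq:snr}
\mu^2(kp)^{d-j}=(p\ell_j)^{-(j-1)}.
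\end{equation}
Its left side lies between $\mu^2$ and $1/r$. Thus, if $\mu\le1$ and $r\ge1$, then $\ell_j\ge1/p$. We also have $\ell_j\ge k$, and so $\ell_j^2\ge n$.

\begin{theorem}\label{thm:scan}
Suppose that $\mu\le1$, $r\ge1$, and $\min\{n,T^{1/j}\}\ge\Lambda\ell_j$ for some $2\le j\le d$. Then $T$ $d$-linear queries suffice for detection and for recovery, with error probability $o(1)$. Detection is non-adaptive, and recovery uses two rounds.
\end{theorem}

\begin{proof}
Let $\ell=\lceil\sqrt\Lambda\,\ell_j\rceil$ and $m=\lfloor p\ell/2\rfloor$. Split the vertices into two halves. In the first half, choose disjoint sets $U_1,\dots,U_j$ of size $\ell$ and $V_{j+1},\dots,V_d$ of size $\lfloor n/(2d)\rfloor$. Since $p\ell\ge\sqrt\Lambda$, with probability $1-o(1)$ at least a $p/2$ fraction of each of these sets lies in $S$.

Put $b=\prod_{u>j}|V_u|$. Using $\ell^j$ queries, obtain the array
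\[
b^{-1/2}\,\M(\{i_1\},\dots,\{i_j\},V_{j+1},\dots,V_d),\qquad (i_1,\dots,i_j)\in U_1\times\dots\times U_j.
\]
Its entries have independent noise with variance proxy one. On a planted input, the entries with all $i_u\in S$ have a common mean $\alpha\ge\alpha_0:=\mu(p/2)^{d-j}\sqrt b$. All other means are zero. By~\eqref{eq:snr},
\[
\alpha_0^2m^{j-1}=\Omega\big((\ell/\ell_j)^{j-1}\big)=\Omega(\sqrt\Lambda).
\]

Choose $m$-sets $K_u\subseteq U_u$ that maximize the sum of the array over $K_1\times\dots\times K_j$. There are at most $n^{jm}$ choices. With probability $1-o(1)$, the noise in every such sum has absolute value $O(\sqrt{m^{j+1}\log n})\le\alpha_0m^j/4$. The maximum is then at most $\alpha_0m^j/4$ on a null input and at least $3\alpha m^j/4$ on a planted input. This solves detection.

On a planted input, the same bounds imply $\prod_{u\le j}|K_u\cap S|\ge m^j/2$. For each vertex $i$ in the second half, query
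\[
b^{-1/2}\,\M(\{i\},K_2,\dots,K_j,V_{j+1},\dots,V_d).
\]
Given $S$, the entries used here are independent of the sets $K_u$. The mean is at least $\alpha_0m^{j-1}/2$ if $i\in S$, and it is zero otherwise. The noise has variance proxy $m^{j-1}$. Thresholding at $\alpha_0m^{j-1}/4$ classifies the whole second half correctly with probability $1-o(1)$.

Run the same procedure in parallel with the halves exchanged. The total number of queries is $2\ell^j+n\le(\Lambda\ell_j)^j\le T$.
\end{proof}

\subsection{Above the Thresholds}

Above the recovery threshold, individual degrees reveal membership in $S$. We can avoid querying all $n$ degrees, because the vertices already found let us test larger and larger groups.

\begin{theorem}\label{thm:easy}
Let $\mu\le1$.
\begin{enumerate}
\item[(i)] If $r\le kp/\Lambda$, then one $d$-linear query solves detection with error probability $o(1)$.
\item[(ii)] If $r\le1/\Lambda$, then $O(k\log n)$ $d$-linear queries solve recovery with error probability $o(1)$.
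\item[(iii)] With Gaussian noise, recovery always requires $\Omega(k/\log n)$ linear queries.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the query on all-ones vectors reveals the sum of all entries. Its squared signal-to-noise ratio is $\mu^2\binom kd^2/\binom nd=\Theta(kp/r)$, which tends to infinity.

For (ii), note that $kp\ge\Lambda^{1/(d-1)}$. So each fixed set of at least $k$ vertices has at least a $p/2$ fraction of its elements in $S$, except with probability $n^{-2}$. Assume this for the $O(\log n)$ sets $V_u$ and $[N]$ used below.

Choose disjoint sets $V_2,\dots,V_d\subseteq[n]\setminus[k]$ of size $\lfloor n/(2d)\rfloor$. These have size $\Omega(k)$, so the same estimate applies to them. For each $i\in[k]$, test whether $i\in S$ by comparing $\M(\{i\},V_2,\dots,V_d)$ with $\frac\mu2\prod_u(p|V_u|/2)$. Each test errs with probability $e^{-\Omega(1/r)}$.

Now suppose that $S\cap[N]$ is known, starting with $N=k$. Choose disjoint sets $K_2,\dots,K_d\subseteq S\cap[N]$ of size $m=\lfloor pN/(2d)\rfloor$ by a fixed rule. Split the next $\min\{N,n-N\}$ vertices into at most $k$ groups of size at most $2N/k$. For a subset $U$ of a group, test whether $U$ meets $S$ by comparing $\M(U,K_2,\dots,K_d)$ with $\mu m^{d-1}/2$. The error probability is again $e^{-\Omega(1/r)}$, because
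\[
\frac{\mu^2m^{d-1}}{|U|}=\Omega\big(\mu^2(pN)^{d-1}k/N\big)=\Omega(1/r).
\]
Test every group, and recursively bisect each set that tests positive. Then double $N$.

If all tests are answered correctly, the queries are determined by $S$ alone. There are $O(k\log n)$ initial group tests in total, and $O(\log n)$ further tests for each element of $S$. A union bound along this ideal run shows that the real run follows it with probability $1-o(1)$.

For (iii), each orthonormal query is one use of a Gaussian channel whose input has magnitude at most $\|\X_S\|\le k^{d/2}$. It gives at most $\frac12\log(1+k^d)$ nats of information about $S$. Since $\log\binom nk=\Omega(k)$, Fano's inequality finishes the proof.
\end{proof}

\subsection{The Phase Diagram and Hypergraph Cliques}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Off the excluded lines, each comparison of $r$ with $1$, of $r$ with $kp$, and of $\ell_j$ with $n$ has a polynomial gap. Theorem~\ref{thm:easy} covers detection when $r<kp$ and recovery when $r<1$.

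Next, $r>kp$ implies $r>1$. This is clear if $kp\ge1$, and it follows from $\mu\le1$ and~\eqref{eq:param} if $kp<1$. So $r\ge\Lambda$ in the remaining cases.

If $T\le T^*/\Lambda^d$, then every $j$ satisfies either $\ell_j\ge\Lambda n$ or $T^{1/j}\le\ell_j/\Lambda$. Theorem~\ref{thm:lower} now gives both lower bounds, since $12kp+\log n=o(k)$. If no $j$ has $\ell_j\le n$, this argument applies to every $T$. Otherwise, Theorem~\ref{thm:scan} applies with $T=\lceil\Lambda^dT^*\rceil$ and the index $j$ attaining the minimum.
\end{proof}

The algorithms also apply to a random $d$-uniform hypergraph of density $1/2$ with a planted $k$-clique. Encoding hyperedges by $+1$ and non-hyperedges by $-1$ gives the subgaussian model with $\mu=1$. The query $\M(U_1,\dots,U_d)$ then amounts to counting the hyperedges that cross $d$ disjoint sets.

Single hyperedge probes need $\Omega((n/k)^d)$ queries to detect this clique. Indeed, couple the null and planted inputs so that they agree outside the clique. Each probe in the null run lands inside the clique with probability at most $p^d$.

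In contrast, let $d\ge3$ and $k=\lfloor n^\kappa\rfloor$ with $1/d<\kappa<1/2$. Theorem~\ref{thm:scan} with $j=d-1$ uses only
\[
\wt O\big((n/k)^d\cdot n^{-(d\kappa-1)/(d-2)}\big)
\]
counting queries, which is polynomially fewer.

\section{Conclusion}\label{sec:conclusion}

For Gaussian noise and $\mu\le1$, we determined the query exponents of detecting and recovering a hidden block of any fixed order, away from the phase boundaries. Multilinear queries on indicator vectors match arbitrary linear queries throughout this range, up to polylogarithmic factors. To the same accuracy, adaptivity does not help with detection.

Several questions remain. Our superposition inequality uses the exact form of the Gaussian likelihood. A discrete substitute might show that the algorithms are also optimal for planted dense subgraphs and hypergraph cliques, under queries with bounded integer coefficients. It would also be interesting to resolve the polylogarithmic windows around the jumps, and to treat blocks whose side lengths differ across the modes.

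\begin{thebibliography}{99}\small

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 2021.

\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport. On the fundamental limits of adaptive sensing. arXiv:1111.4646.

\bibitem{BKRS} S. Balakrishnan, M. Kolar, A. Rinaldo, and A. Singh. Recovering block-structured activations using compressive measurements. arXiv:1209.3431.

\bibitem{BI} C. Butucea and Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 2013.

\bibitem{CX} Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267.

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics}, 2021.

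\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 2016.

\bibitem{HMP} W. Huleihel, A. Mazumdar, and S. Pal. Random subgraph detection using queries. \emph{Journal of Machine Learning Research}, 2024.

\bibitem{KW} P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

\bibitem{LZ} Y. Luo and A. R. Zhang. Tensor clustering with planted structures: Statistical optimality and computational limits. \emph{Annals of Statistics}, 2022.

\bibitem{MW} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 2015.

\bibitem{MVW} J. Mardia, K. A. Verchand, and A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.

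\bibitem{TPCA} Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

\bibitem{RS} M. Z. R\'acz and B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050.

\bibitem{RWYZ} C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu. Average-case communication complexity of statistical problems. \emph{COLT}, 2021. arXiv:2107.01335.

\bibitem{RWZ} C. Rashtchian, D. P. Woodruff, and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. \emph{RANDOM}, 2020. arXiv:2006.14015.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. \emph{Journal of the ACM}, 2007.

\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 2022.

\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

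\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

\end{thebibliography}

\end{document}
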